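\documentclass[10pt,letterpaper]{article}
\usepackage{palatino,amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode}
\algtext*{EndFor}
\algtext*{EndIf}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\tr}{\mathbf{tr}\,}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\tO}{\tilde O}

\title{Approximations of Schatten Quasi-Norms of Every Order\\ via Random Principal Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give two algorithms that approximate $\|A\|_p^p$ within a factor $1\pm\epsilon$, for every fixed $0<p<1$ and every real matrix $A$ with $m$ nonzero entries. Neither depends on the condition number. The first runs in time $\tO(m\epsilon^{-1/p}(1+\Delta^{1/p-2+\zeta})+\epsilon^{-9})$, where $\Delta$ is at most the largest number of nonzeros in a row and $\zeta>0$ is any constant. This is nearly linear for all $p$ when the rows are sparse, and for all matrices when $p>1/2$. The second handles $p\le 1/2$ and arbitrary sparsity patterns in time $m^{2-2p+\zeta}\,\mathrm{poly}(1/\epsilon)$. So every Schatten quasi-norm can be approximated in truly subquadratic time. For $n\times n$ matrices with $O(1)$ nonzeros per row, earlier bounds exceed $n^{3/2}$, and are at least $n^2$ when $p\le 2/5$. For positive semidefinite matrices our bounds hold with $2p$ in place of $p$.
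\end{abstract}

\section{Introduction}

Let $A$ be a real matrix with singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. For $0<p<1$ its Schatten quasi-norm is given by
$$
\|A\|_p^p=\sum_i\sigma_i(A)^p .
$$
These quantities interpolate between the rank and the nuclear norm, and for a density matrix they determine the R\'enyi entropies of order below one. They are difficult for iterative methods, because singular values as small as $n^{-1/p}\sigma_1(A)$ can carry a constant share of the sum. The degree of a polynomial that resolves such values is a power of $n$, and Monte Carlo trace estimation multiplies the cost by a further $\epsilon^{-2}$. We show that access to the entries of $A$ removes the second factor and much or all of the first.

\subsection{Our Results and Related Work}

Let $m=nnz(A)$ and let $\Delta$ be the degeneracy of the sparsity pattern (Section \ref{sec:not}). It is at most the largest number of nonzeros in a row, however dense the columns are. Put
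$$
\theta=\frac1p\ \text{ for general matrices},\qquad \theta=\frac1{2p}\ \text{ for symmetric positive semidefinite (SPSD) matrices}.
$$
Theorem \ref{th:with} gives the running time $\tO(m\epsilon^{-\theta}(1+\Delta^{\theta-2+\zeta})+\epsilon^{-9})$. For $\theta\ge2$, Theorem \ref{th:without} gives a bound in terms of $m$ alone, with exponent at most $2-2/\theta+\zeta$. Table \ref{tb} compares these with earlier work.

Braverman \cite{Bra} combined the Taylor series of $(1-x)^p$ with the Hutchinson estimator \cite{Hut}, and obtained time $\tO(\epsilon^{-2}(n/\epsilon)^{1/p}m)$ for SPSD matrices. Our starting question was which factors of this bound are needed. The Chebyshev method of Han, Malioutov, Avron and Shin \cite{HMAS} depends on the condition number. The best bounds that we know for sparse matrices are those of Musco, Netrapalli, Sidford, Ubaru and Woodruff \cite{MNSUW}. They are nearly linear for $p\ge2$ and uniformly sparse rows, and superlinear for $p<2$.

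The closest work is that of Derezi\'nski and Sidford \cite{DS}. Improving on \cite{DMY}, they reach time $\tO((m+n^2)\,\mathrm{poly}(1/\epsilon))$ for $p>1/2$, and treat $p>1/4$ for positive definite matrices. In that range we remove the $n^2$ term. Below it we obtain polynomial improvements for sparse matrices at every $p$. We claim no improvement for dense matrices below it, and we do not know whether our exponents of $m$ and $\Delta$ are optimal. Remark \ref{rm} describes two obstacles to further progress.

Our method has three parts. First, we call a symmetric matrix $H$ flat if the diagonal of $|H|^p$ is small. Shifted linear systems in a flat matrix can be preconditioned recursively by uniformly random principal submatrices, and keeping a fraction $q$ of the indices keeps only a fraction $q^2$ of the off-diagonal nonzeros. Recursive preconditioning is familiar from \cite{ST}. The idea of raising the shift while shrinking both dimensions, and with it the thresholds $1/2$ and $1/4$, comes from \cite{DS}, whose bounds are for dense matrices.

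Second, every matrix becomes flat after few rows and columns are scaled down, and a change of low rank barely affects a count of singular values. This step builds on Cohen, Lee, Musco, Musco, Peng and Sidford \cite{CLMMPS}, who showed that reweighting few rows can make all leverage scores small. They only needed such weights to exist. We have to compute ours, with a solver that works only on matrices that are already flat.

Third, we write $\|A\|_p^p$ as a weighted sum of soft counts of singular values. Large counts need one Hutchinson probe. Small counts are read from a CountSketch \cite{CCF,CW} of size $\mathrm{poly}(1/\epsilon)$, in the spirit of \cite{ACW}.

\begin{table}[htb]
\centering\small
\begin{tabular}{cccc}
\hline\hline
$p$ & Input & Running Time & Citation\\
\hline
$(0,1)$ & SPSD & $\epsilon^{-2-1/p}\,m\,n^{1/p}$ & \cite{Bra}\\
$(0,1)$ & general & $\epsilon^{-\max\{3,1+1/p\}}\big(m\,n^{\frac1{1+p}}+n^{1+\frac2{1+p}}\big)$ & \cite{MNSUW}\\
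$(0,1)$ & uniformly sparse rows & $\epsilon^{-\max\{3,1+1/p\}}\big(m\,n^{\frac{2-p}{2+p}}+\sqrt m\,n^{\frac{4-p}{2+p}}\big)$ & \cite{MNSUW}\\
$(1/2,1)$ & general & $\mathrm{poly}(1/\epsilon)\,(m+n^2)$ & \cite{DS}\\
\hline
$(0,1)$ & general & $\epsilon^{-1/p}\,m\,(1+\Delta^{1/p-2+\zeta})+\epsilon^{-9}$ & Theorem \ref{th:with}\\
$(0,1)$ & SPSD & $\epsilon^{-1/(2p)}\,m\,(1+\Delta^{1/(2p)-2+\zeta})+\epsilon^{-9}$ & Theorem \ref{th:with}\\
$(0,1/2]$ & general & $\mathrm{poly}(1/\epsilon)\,m^{2-2p+\zeta}$ & Theorem \ref{th:without}\\
$(0,1/4]$ & SPSD & $\mathrm{poly}(1/\epsilon)\,m^{2-4p+\zeta}$ & Theorem \ref{th:without}\\
\hline
\end{tabular}
\caption{Time to approximate $\|A\|_p^p$ within $1\pm\epsilon$ for an $n\times n$ matrix, up to polylogarithmic factors.}\label{tb}
\end{table}

\subsection{Roadmap}
Section \ref{sec:not} fixes notation and states the known results that we use. Section \ref{sec:solver} builds the solver for flat matrices, and Section \ref{sec:hutch} uses it to estimate soft counts of singular values. Sections \ref{sec:with} and \ref{sec:without} contain the two main algorithms. The supporting claims are proved in Section \ref{sec:tech}.

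\subsection{Notations}\label{sec:not}

The input is a list of nonzero entries. We count operations in exact real arithmetic, including evaluations of elementary functions. We treat the two kinds of input together by putting
$$
r=1,\quad H=A\quad\text{(SPSD case)},\qquad\qquad r=2,\quad H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}\quad\text{(general case)}.
$$
Then $\theta=r/(2p)$ and $\tr|H|^p=r\|A\|_p^p$, where $|H|=(H^2)^{1/2}$. From now on $H$ denotes any matrix of the given form, $n$ is its order and $\mu=nnz(H)$. Zero rows and columns are always discarded, so $n\le\mu$. A \emph{side} is the whole index set if $r=1$, and one of the two blocks of indices if $r=2$. We write $H[S]$ for a principal submatrix and $\|\cdot\|$ for the Euclidean and spectral norms. Let $\iota=1$ if $r=1$ and $\iota=\sqrt{-1}$ if $r=2$. A scalar added to a matrix stands for that multiple of $I$.

The \emph{degeneracy} $\Delta$ is the least integer such that, in some ordering of the indices, each row of $H$ has at most $\Delta$ nonzeros on or to the right of the diagonal. It is found in linear time by repeatedly deleting a sparsest row together with its column \cite{MB}.

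For $t>0$ denote
\begin{equation}\label{eq:psi}
\phi_t(x)=\frac{|x|^r}{|x|^r+t^r},\qquad \psi_t(H)=\tr\phi_t(H)\le\frac{\tr|H|^p}{t^p},\qquad d_i(H)=(|H|^p)_{ii}.
\end{equation}
We say that $H$ is \emph{$s$-flat} if $d_i(H)\le s^p$ for all $i$.

We fix $p$ and $\zeta\in(0,1)$, and all constants may depend on them. Let $\Lambda=10m/\epsilon$ and $L=\log\Lambda$. The notation $\tO$ hides $L^{O(1)}$. Every $H$ that we meet has $\mu\le2m$ and $\|H\|\le\Lambda^{O(1)}$, and every shift lies in $[\Lambda^{-O(1)},\Lambda^{O(1)}]$. A quantity is \emph{negligible} if it can be made at most $\Lambda^{-C}$, for any constant $C$, within the stated time bound. ``W.h.p.'' means that the failure probability is negligible.

A \emph{solver} for an invertible matrix $M$ is a deterministic procedure that maps every complex vector $b$ to some $x$ with $\|b-Mx\|\le\|b\|/2$. Applying it to the current residual $O(L)$ times gives $x=M^{-1}(b-e)$ with $\|e\|/\|b\|$ negligible. We call this an \emph{accurate solve}.

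We rely on three known results.

\begin{theorem}[Roosta-Khorasani and Ascher \cite{RA}]\label{th:ra}
Let $Y$ be SPSD and $0<\xi,\delta<1$. The average of $g^TYg$ over $k\ge6\xi^{-2}\log(2/\delta)$ independent Rademacher vectors $g$ lies in $(1\pm\xi)\tr Y$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Tropp \cite{Tro}]\label{th:bern}
Let $Y_i$ be independent symmetric $n\times n$ matrices with $\E Y_i=0$, $\|Y_i\|\le R$ and $\|\sum_i\E Y_i^2\|\le v$. Then $\Pr(\|\sum_iY_i\|\ge u)\le2n\exp\big(-\frac{u^2/2}{v+Ru/3}\big)$.
\end{theorem}

\begin{theorem}[Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{E06,E07}]\label{th:egg}
Let $M\in\mathbb C^{k\times k}$ be nonsingular with $\mu'$ nonzeros, and let $1\le b\le k$ be an integer. A randomized algorithm with $\tO(k\mu'+kb^2)$ operations finds w.h.p.\ a representation of $M^{-1}$ that can be applied exactly to any vector in $\tO(k\mu'/b+kb)$ operations.
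\end{theorem}

This representation consists of fast preconditioners, two block Krylov matrices with block size $b$, and the inverse of a block Hankel matrix. The scheme is from \cite{E06}, and the block projections that it requires are constructed in \cite{E07}. We need it only for Theorem \ref{th:without}.

\section{Linear Systems in Flat Matrices}\label{sec:solver}

Algorithm \ref{alg:solver} has two variants, which differ in how the recursion ends. Variant (b) is used only when $\theta\ge2$. Denote
\begin{equation}\label{eq:cost}
\mathcal T=\mu\,(1+\Delta^{\theta-2+\zeta})\ \text{ in variant (a)},\qquad \mathcal T=n\,\mu^{\chi+\zeta}\ \text{ in variant (b)},\qquad\chi=\frac{2\theta-1}{2\theta+2}.
\end{equation}
In both variants $\mathcal T\ge\mu$.

\begin{algorithm}[htb]
\caption{\label{alg:solver}}
\begin{algorithmic}[1]
\State \textbf{Input:} an $s$-flat matrix $H$.
\State \textbf{Output:} a solver for $H+\iota s$.
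\State Take $\ell=\Theta(L)$ and an integer $\gamma=L^{O(1)}$ as in (\ref{eq:gamma}). Let $\beta=(54\ell\gamma)^{1/p}$, $q_j=\gamma^{-j}$, $\nu_j=s\beta^j$.
\State Let $J\ge1$ be least with $\gamma^J\ge\Delta$ in variant (a), or with $\gamma^J\ge\mu^{1/(2\theta+2)}$ in variant (b).
\State\label{ln:draw} Let $S_0$ contain all indices. For $1\le j\le J$, form $S_j$ by keeping each element of $S_{j-1}$ independently with probability $1/\gamma$. Let $\mu_j$ count the off-diagonal nonzeros of $H[S_j]$.
\State Repeat Step \ref{ln:draw} until $\mu_j\le2^{j+2}q_j^2\mu$ and $|S_j|\le2^{j+2}q_jn$ for all $j$. In variant (a), then reset $S_J=\emptyset$.
\State Let $V_j$ index the rows of $H[S_j]$ that have an off-diagonal nonzero, and let $X_j=q_j^{-1}H[V_j]$. Let $D_j$ be diagonal, with entries $q_j^{-1}$ on $S_j$ and $0$ elsewhere.
\State In variant (b), obtain a solver for $X_J+\iota\nu_J$ from Theorem \ref{th:egg}. In variant (a) this matrix is empty.
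\For{$j=J-1,\dots,0$}
\State\label{ln:rich} Define a solver for $X_j+\iota\nu_{j+1}$ by Richardson iteration with preconditioner $D_{j+1}H+\iota\nu_{j+1}$.
\State Turn it into a solver for $X_j+\iota\nu_j$. \Comment Use Claim \ref{cl:shift}.
\EndFor
\State Return the solver for $X_0+\iota s$, extended by scalar divisions outside $V_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:solver}
Let $H$ be $s$-flat. W.h.p., Algorithm \ref{alg:solver} constructs a solver for $H+\iota s$, and the construction and each call take time $\tO(\mathcal T)$.
\end{theorem}

\begin{proof}
We have $\E\mu_j\le q_j^2\mu$ and $\E|S_j|=q_jn$. By Markov's inequality, a draw is rejected with probability at most $2\sum_{j\ge1}2^{-j-2}=1/2$. So $O(L)$ draws suffice w.h.p.

For $j\ge1$ we have $q_{j-1}\ge q_j\ge54\ell(s/\nu_j)^p$. By Claim \ref{cl:sample}(i) and a union bound over all draws, w.h.p.\ the sampled matrices $D_{j-1}$ and $D_j$ are good for $\nu_j$ for every $j$, in the sense of that claim. In variant (a), Claim \ref{cl:norm} gives $\nu_J^p\ge54\Delta s^p\ge(5\|H\|)^p$. So $D_J=0$ is good for $\nu_J$ too, by Claim \ref{cl:sample}(ii). We assume these events.

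\subsection*{One level of the recursion}
Fix $j<J$ and put $z=\iota\nu_{j+1}$, $M=D_jH+z$ and $P=D_{j+1}H+z$. If $i\in V_j$, $i'\in S_j$ and $H_{i'i}\ne0$, then $i'\in V_j$. Hence $M$ and $P$ preserve the space of vectors supported on $V_j$, and $M$ acts there as $X_j+z$. We work in this space, whose dimension is at most $\mu_j$.

Consider a system $Py=u$. For $i\notin S_{j+1}$ it says that $y_i=u_i/z$. After these values are substituted, the remaining matrix is $q_{j+1}^{-1}H[V_j\cap S_{j+1}]+z$. This is the direct sum of $X_{j+1}+z$ and an invertible diagonal matrix, and the new right-hand side has norm at most $\Lambda^{O(1)}\|u\|$. So one accurate solve at level $j+1$ and $O(\mu_j)$ further operations give $y=P^{-1}(u-e)$ with $\|e\|\le\xi\|u\|$, where $\xi$ is negligible.

Step \ref{ln:rich} starts from $x_0=0$ and sets $x_{k+1}=x_k+P^{-1}(u_k-e_k)$, where $u_k=b-Mx_k$. Thus
$$
u_{k+1}=Gu_k+(I-G)e_k,\qquad G=I-MP^{-1}.
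$$
Claim \ref{cl:sample}(iii) gives $\|G^k\|\le R2^{-k}$ with $R=3\gamma^J$, and so $\|I-G\|\le R$. Therefore
$$
\|u_k\|\le R2^{-k}\|b\|+2R^2\xi\max_{l<k}\|u_l\|.
$$
Take $\xi\le R^{-3}/16$. By induction $\|u_k\|\le2R\|b\|$, and then $\|u_k\|\le(R2^{-k}+1/4)\|b\|$. After $O(\log R)$ iterations we have a solver for $X_j+z$.

\subsection*{The running time}
Let $c_j$ be the cost of one call to the solver for $X_j+\iota\nu_j$. Take $\gamma\ge54\ell$, so that $\gamma^J\le\gamma\mu$ and $\beta^J\le(\gamma\mu)^{2/p}$. All logarithms that occur above and in Claim \ref{cl:shift} are then $O(L+\log\gamma)$. Hence
$$
c_j\le B(c_{j+1}+\mu_j),\qquad B=O\big(\beta^{r/2}(L+\log\gamma)^4\big)=O\big(\gamma^\theta\ell^\theta(L+\log\gamma)^4\big).
$$
We can therefore fix $\gamma=L^{O(1)}$ such that
\begin{equation}\label{eq:gamma}
\gamma\ge54\ell,\qquad\gamma^\zeta\ge4,\qquad4B\le\gamma^{\theta+\zeta}.
\end{equation}
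Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
c_0\le B^Jc_J+4B\mu\sum_{j<J}\gamma^{j(\theta-2+\zeta)}.
\end{equation}
Forming the submatrices costs $\tO(\mu)$. In variant (a) we have $c_J=0$ and $\gamma^{J-1}\le\Delta$, which proves the bound.

In variant (b) the last matrix has order $k=O(2^J\gamma^{-J}n)$ and has $\mu'=O(2^J\gamma^{-2J}\mu)$ nonzeros. Apply Theorem \ref{th:egg} with $b=\lceil\sqrt{\mu'}\rceil$. The preprocessing costs $\tO(k\mu')=\tO(n\mu\gamma^{J(\zeta-3)})$, and $c_J=\tO(4^J\gamma^{-2J}n\sqrt\mu)$. Since $\mu\le n\sqrt\mu$, inequality (\ref{eq:unroll}) gives $c_0=\tO(n\sqrt\mu\,\gamma^{J(\theta-2+\zeta)})$. The number $\gamma^J$ is within a factor $\gamma$ of $\mu^{1/(2\theta+2)}$, so both costs are $\tO(n\mu^{\chi+\zeta})$.
\end{proof}

\begin{lemma}\label{lm:apply}
Let $H$ be $s$-flat. W.h.p.\ we can compute
\begin{enumerate}
\item[(i)] $\phi_t(H)g$ with negligible error, for any shift $t$ and sign vector $g$, in time $\tO(\mathcal T(1+(s/t)^{r/2}))$;
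\item[(ii)] numbers $\tilde d_i$ with $|\tilde d_i-d_i(H)|\le s^p/32$ for all $i$, in time $\tO(\mathcal T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector $\phi_t(H)g$ is the real part of $H(H+\iota t)^{-1}g$, so one accurate solve suffices. If $t\ge s$, then $H$ is $t$-flat and Theorem \ref{th:solver} applies directly. If $t<s$, combine it with Claim \ref{cl:shift}.

(ii) Apply Claim \ref{cl:quad} with $u=p/2$, $\xi=10^{-3}$, $t_-=\xi^{1/u}s$ and a large enough $t_+=\Lambda^{O(1)}$. It gives a combination $f$ of $O(L)$ functions $\phi_t$, each with $t=\Omega(s)$, such that $|f(x)-|x|^u|\le\xi|x|^u+3\xi s^u$ on the spectrum of $H$. The $i$-th row of $|H|^u$ has norm $\sqrt{d_i}\le s^u$. So the $i$-th row $v_i$ of $f(H)$ satisfies $|\,\|v_i\|-\sqrt{d_i}\,|\le4\xi s^u$. Use (i) to compute $f(H)g$ for $O(L)$ Rademacher vectors $g$, and let $\tilde d_i$ be the average of the squared $i$-th entries. By Theorem \ref{th:ra} for $Y=v_iv_i^T$, w.h.p.\ $\tilde d_i\in(1\pm\xi)\|v_i\|^2$ up to a negligible error. The total error is below $s^p/32$.
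\end{proof}

\section{Hutchinson Estimator for $\psi_t(H)$}\label{sec:hutch}

To \emph{halve} a set $S$ of indices means to replace $H$ by $WHW$, where $W$ is diagonal with entries $1/2$ on $S$ and $1$ elsewhere. This preserves the form of $H$ and its sparsity pattern. Algorithm \ref{alg:hutch} lowers the bound on the $d_i$ by one factor of two at a time, so the solver is available throughout.

\begin{algorithm}[htb]
\caption{\label{alg:hutch}}
\begin{algorithmic}[1]
\State \textbf{Input:} a matrix $H$, not necessarily flat, $t>0$, $\eta\in(0,1)$.
\State \textbf{Output:} an estimate $Z$ of $\psi_t(H)$.
\State Let $s=t\eta^{-1/p}$ and $H'=H$. Let $k_0\ge0$ be least with $2^{k_0}s^p\ge\|H\|_F^p$.
\For{$\tau=2^{k_0-1}s^p,\dots,2s^p,s^p$}
\For{each side $\Sigma$}
\For{$R=\Theta(L)$ rounds}
\State Compute all $\tilde d_i$, with $|\tilde d_i-d_i(H')|\le\tau/16$. \Comment Use Lemma \ref{lm:apply}(ii).
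\State Halve the set $\{i\in\Sigma:\tilde d_i>3\tau/16\}$ in $H'$.
\EndFor
\EndFor
\EndFor
\State Compute $Z=g^T\phi_t(H')g$ for one Rademacher vector $g$. \Comment Use Lemma \ref{lm:apply}(i).
\State Return $Z$ clipped to $[0,n]$. If any step exceeds its time bound, stop and return $0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:hutch}
Let $N=\tr|H|^p/t^p$. Algorithm \ref{alg:hutch} runs in time $\tO(\mathcal T\eta^{-\theta})$, and
$$
\E|Z-\psi_t(H)|\le256\eta N+\sqrt{2N}+1 .
$$
\end{theorem}

\begin{proof}
There are $O(L^2)$ rounds and $(s/t)^{r/2}=\eta^{-\theta}$, which gives the running time. Since $Z$ and $\psi_t(H)$ lie in $[0,n]$, the failure events and the negligible errors contribute at most $1$ to the expectation. We disregard them below.

\subsection*{The matrix becomes flat}
Write $d_i$ for $d_i(H')$. We show by induction that the stage for $\tau$ starts with all $d_i\le2\tau$ and ends with all $d_i\le\tau$. The first stage starts correctly because $d_i\le\|H\|_F^p$.

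Consider one round and apply Claim \ref{cl:halve}. The value $d_i$ can grow only if $i\in\Sigma$ and $i$ is not halved. In that case $d_i\le\tau/4$ before the round, so $d_i\le\tau$ after it. It follows that all $d_i$ stay at most $2\tau$, which justifies each use of Lemma \ref{lm:apply}(ii). It also follows that once $d_i\le\tau$, this persists for the rest of the stage.

It remains to consider an index of $\Sigma$ that is halved in all $R$ rounds. Each round divides $((H')^r)_{ii}$ by $4$. By Jensen's inequality $d_i\le((H')^r)_{ii}^{\,p/r}\le(4^{-R}\|H\|^r)^{p/r}$, which is at most $\tau$ for a suitable $R=\Theta(L)$. This completes the induction, and the final $H'$ is $s$-flat.

\subsection*{Few indices are touched}
Fix $\tau$ and $\Sigma$, and let $i$ be halved at least once in these $R$ rounds. Just before its last halving $d_i>\tau/8$, so just after it $d_i>\tau/32$. By Claim \ref{cl:halve}, the remaining rounds on this side do not decrease $d_i$. When they end, $\sum_id_i=\tr|H'|^p\le\tr|H|^p$ by Claim \ref{cl:rank}. So there are at most $32\,\tr|H|^p/\tau$ such indices. Summing over $\tau$ and over the sides, at most $128\,\tr|H|^p/s^p=128\eta N$ indices are ever halved.

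\subsection*{The final bound}
Claim \ref{cl:rank} gives $0\le\psi_t(H)-\psi_t(H')\le256\eta N$. The matrix $Y=\phi_t(H')$ satisfies $0\preceq Y\preceq I$. Hence $g^TYg$ has mean $\psi_t(H')$ and variance at most $2\|Y\|_F^2\le2\psi_t(H')\le2N$. The theorem follows.
\end{proof}

\section{Algorithm for estimates with $\Delta$}\label{sec:with}

A CountSketch matrix $\Pi$ with $k$ rows has independent columns, each with a single random sign in a uniformly random position. The \emph{$k$-sketch} of $H$ is $\Pi H\Pi^T$ if $r=1$. If $r=2$, it is obtained by replacing the block $A$ with $\Pi_1A\Pi_2^T$, for independent $\Pi_1,\Pi_2$. It has order at most $2k$ and at most $\mu$ nonzeros, and it is computed in time $\tO(\mu)$.

\begin{algorithm}[htb]
\caption{\label{alg:with}}
\begin{algorithmic}[1]
\State \textbf{Input:} a nonzero matrix $A$, $\epsilon\in(0,1)$.
\State \textbf{Output:} an estimate of $\|A\|_p^p$.
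\State Form $H$, let $\alpha=\|H\|_F$, and divide $H$ by $\alpha$.
\State Take the nodes $t$ and weights $w_t$ of Claim \ref{cl:quad} for $u=p$, $\xi=\epsilon/1000$, $t_-^p=\xi/n$, $t_+^{p-r}=\xi$.
\State Let $K=O(L^2)$ be the number of nodes and let $\eta=\epsilon/(15000K)$.
\For{$\bar T=n,n/2,n/4,\dots$ while $\bar T\ge1$}
\For{each node $t$, with $N_t=\bar T/t^p$}\label{ln:for}
\If{$N_t<\eta^{-2}$} let $Z_t=\psi_t(H_1)$, where $H_1$ is an $\lceil\eta^{-3}\rceil$-sketch of $H$.
\EndIf
\If{$N_t\ge\eta^{-2}$}\label{ln:large} let $Z_t$ be the output of Algorithm \ref{alg:hutch} on $H,t,\eta$, with variant (a).
\EndIf
\EndFor
\State Let $y$ be the median of $\sum_tw_tZ_t$ over $\Theta(L)$ independent runs of Steps \ref{ln:for}--\ref{ln:large}.
\If{$y\ge\bar T/3$} return $\alpha^py/r$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:with}
Fix $0<p<1$ and $\zeta>0$. Let $A$ have $m$ nonzeros and degeneracy $\Delta$. Let $\theta=1/p$, or $\theta=1/(2p)$ if $A$ is SPSD. W.h.p.\ the output of Algorithm \ref{alg:with} lies in $(1\pm\epsilon)\|A\|_p^p$, and the running time is
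$$
\tO\left(m\,\epsilon^{-\theta}\big(1+\Delta^{\theta-2+\zeta}\big)+\epsilon^{-9}\right).
$$
In particular, if $\theta<2$, then time $\tO(m\epsilon^{-\theta}+\epsilon^{-9})$ suffices for every sparsity pattern.
\end{theorem}

As usual, the median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$. The proofs use only $p\le1$ and $p<r$, so the theorem also holds at $p=1$ for general matrices.

\begin{proof}
Let $T=\tr|H|^p$. Since $\|H\|_F=1$, the eigenvalues lie in $[-1,1]$ and $1\le T\le n$. Suppose that the current guess satisfies $\bar T\ge T$.

\subsection*{The quadrature error}
Sum Claim \ref{cl:quad} over the eigenvalues and use $|x|^r\le|x|^p$. This gives
$$
\Big|\sum_tw_t\psi_t(H)-T\Big|\le\xi T+2\xi+2\xi T\le\epsilon\bar T/200.
$$

\subsection*{The error at one node}
We claim that
\begin{equation}\label{eq:node}
\E|Z_t-\psi_t(H)|\le300\,\eta N_t .
\end{equation}
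By (\ref{eq:psi}) we have $\psi_t(H)\le N_t$. If $N_t<\eta^{-2}$, Claim \ref{cl:sketch} bounds the left side by $6\eta^{3/2}N_t+20\eta^3N_t^2\le26\eta N_t$. If $N_t\ge\eta^{-2}$, then $1\le\sqrt{N_t}\le\eta N_t$, and Theorem \ref{th:hutch} bounds it by $259\eta N_t$.

\subsection*{Back to matrix $A$}
Since $w_tN_t\le\bar T$, we obtain
$$
\E\Big|\sum_tw_tZ_t-T\Big|\le\epsilon\bar T/200+300K\eta\bar T=\epsilon\bar T/40.
$$
Each run is therefore within $\epsilon\bar T/10$ of $T$ with probability at least $3/4$, and w.h.p.\ so is the median $y$. If $y<\bar T/3$, then $T\le\bar T/2$, so the next guess is again at least $T$. As $T\ge1$, the algorithm must eventually return. At that point $y\ge\bar T/3$, so $T\ge\bar T/5$ and $|y-T|\le\epsilon T$. Finally, $\|A\|_p^p=\alpha^pT/r$.

We compute $L^{O(1)}$ values $Z_t$ in total. Those with small $N_t$ cost $\tO(m+\eta^{-9})$ by Gaussian elimination. The others cost $\tO(\mathcal T\eta^{-\theta})$ by Theorem \ref{th:hutch}.
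\end{proof}

\begin{remark}\label{rm}
Two simple reductions indicate what stands in the way of improvements. Neither is an unconditional lower bound. We describe them for SPSD matrices.

\emph{The exponent of $\epsilon$.} Let the eigenvalues of an $n\times n$ matrix $A$ lie in $\{0\}\cup[1/\kappa,1]$. A zero eigenvalue contributes $t^p$ to $\|A+tI\|_p^p-\|A\|_p^p$, and any other contributes at most $t^p(t\kappa)^{1-p}$. Take $t=c/\kappa$ and $\epsilon=ct^p$ for a small constant $c$. Then two estimates give the rank of $A$ within $n/100$. So time $\tO(m\epsilon^{-\theta'})+\mathrm{poly}(1/\epsilon)$ with $\theta'<\theta$ would estimate the rank in time $\tO(m\kappa^{p\theta'})+\mathrm{poly}(\kappa)$, where $p\theta'<1/2$. For $\kappa$ a small power of $m$, this would beat the $\tO(m\sqrt\kappa)$ cost of Krylov methods.

\emph{The threshold $\theta=2$.} Let $M$ have eigenvalues in $[1,\kappa]$, let $b=\lceil\kappa^p\rceil$, and let $\mathbf 1\in\mathbb R^b$ be the all-ones vector. Then $H=M\otimes(\mathbf 1\mathbf 1^T/b)$ is $1$-flat and has $b^2\,nnz(M)$ nonzeros. A solver for $H+I$ gives one for $M+I$, and hence for $M$. So a nearly linear version of Theorem \ref{th:solver} for some $p<1/4$ would solve all positive definite systems in time $\tO(nnz(M)\kappa^{2p})$, improving on conjugate gradients.
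\end{remark}

\section{Algorithm for estimates without $\Delta$}\label{sec:without}

For $\theta>2$ we use a trade-off in $N_t$. If $N_t$ is large, we can afford to delete all dense rows. If it is small, we can afford to reduce the dimension.

\begin{algorithm}[htb]
\caption{\label{alg:without}}
\begin{algorithmic}[1]
\State Run Algorithm \ref{alg:with}, but compute $Z_t$ in Step \ref{ln:large} as follows.
\State Let $k=\lceil N_t/\eta\rceil$ and let $H_1$ be a $k$-sketch of $H$.
\State Let $\Delta'=2m/(\eta N_t)$. Obtain $H_2$ from $H_1$ by deleting every index whose row has more than $\Delta'$ nonzeros.
\State If $H_2=0$, let $Z_t=0$. Otherwise let $Z_t$ be the output of Algorithm \ref{alg:hutch} on $H_2,t,\eta$, with the variant for which (\ref{eq:cost}) is smaller.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:without}
In the setting of Theorem \ref{th:with}, let $\theta\ge2$. W.h.p.\ the output of Algorithm \ref{alg:without} lies in $(1\pm\epsilon)\|A\|_p^p$, and the running time is
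$$
\tO\left(m^{e(\theta)+\zeta}\,\epsilon^{-\theta-2}+\epsilon^{-9}\right),\qquad e(\theta)=1+\frac{(\theta-2)(2\theta-1)}{2(\theta^2-1)}\le2-\frac2\theta .
$$
Thus $e(\theta)\le2-2p$ for general matrices and $e(\theta)\le2-4p$ for SPSD matrices.
\end{theorem}

\begin{proof}
For correctness it suffices to verify (\ref{eq:node}) when $\bar T\ge T$ and $N_t\ge\eta^{-2}$.

\subsection*{Estimate for the error}
We have $k\ge N_t/\eta\ge\eta^{-3}$. Claim \ref{cl:sketch} gives $\E|\psi_t(H_1)-\psi_t(H)|\le26\eta N_t$ and $\E\tr|H_1|^p\le T$. The matrix $H_1$ has at most $2m$ nonzeros, so at most $\eta N_t$ indices are deleted. Claim \ref{cl:rank} gives $|\psi_t(H_2)-\psi_t(H_1)|\le2\eta N_t$ and $\E\tr|H_2|^p/t^p\le N_t$. Apply Theorem \ref{th:hutch} conditionally on $H_2$, and then Jensen's inequality. This gives $\E|Z_t-\psi_t(H_2)|\le259\eta N_t$. The three errors add up to less than $300\eta N_t$.

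\subsection*{Estimate for the running time}
If $H_2\ne0$, then $1\le\Delta'\le2m$. The matrix $H_2$ has degeneracy at most $\Delta'$ and order at most $2k$. By (\ref{eq:cost}),
$$
\mathcal T=O\left(m^\zeta\min\big\{m(\Delta')^{\theta-2},\ km^\chi\big\}\right).
$$
Bound the minimum by the geometric mean with weights $\frac1{\theta-1}$ and $\frac{\theta-2}{\theta-1}$. Since $k\Delta'=O(m/\eta^2)$, this mean is
$$
m^{\frac1{\theta-1}}\,(k\Delta'm^\chi)^{\frac{\theta-2}{\theta-1}}=O\left(\eta^{-2}m^{1+\chi\frac{\theta-2}{\theta-1}}\right)=O\big(\eta^{-2}m^{e(\theta)}\big).
$$
Theorem \ref{th:hutch} contributes a further factor $\tO(\eta^{-\theta})$. Finally, $\theta(2\theta-1)\le2(\theta^2-1)$ for $\theta\ge2$, so $e(\theta)\le1+(\theta-2)/\theta$.
\end{proof}

\section{Technical Lemmas}\label{sec:tech}

\begin{claim}\label{cl:norm}
If $H$ is $s$-flat and has degeneracy $\Delta$, then $\|H\|^p\le4\Delta s^p$.
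\end{claim}
\begin{proof}
In the ordering that defines $\Delta$, write $H=U+U^T$ with $U$ upper triangular. Each row of $U$ has at most $\Delta$ nonzeros. By Cauchy--Schwarz, $\|Ux\|^2\le\Delta\sum_{i,j}U_{ij}^2x_j^2\le\Delta\max_j(H^2)_{jj}\|x\|^2$. Since $H^2\preceq\|H\|^{2-p}|H|^p$, we get $\|H\|^2\le4\Delta\|H\|^{2-p}s^p$.
\end{proof}

\begin{claim}\label{cl:sample}
Let $H$ be $s$-flat, $z=\iota\nu$ with $\nu>0$, $F=H(H+z)^{-1}$ and $Q=(F^*F)^{1/4}$. Call a real diagonal matrix $D$ \emph{good for $\nu$} if $\|Q(D-I)Q\|\le1/5$.
\begin{enumerate}
\item[(i)] Let the $D_{ii}$ be independent, equal to $1/q$ with probability $q$ and to $0$ otherwise. If $q\ge54\ell(s/\nu)^p$, then $D$ is good with probability at least $1-2ne^{-\ell}$.
\item[(ii)] If $\nu\ge5\|H\|$, then $D=0$ is good.
\item[(iii)] If $D$ and $D'$ are good, then $D'H+z$ is invertible, and $G=I-(DH+z)(D'H+z)^{-1}$ satisfies $\|G^k\|\le3\|D'-D\|\,2^{-k}$ for $k\ge1$.
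\end{enumerate}
\end{claim}
\begin{proof}
On the spectrum of $H$ we have $|x/(x+z)|\le\min\{1,|x|/\nu\}\le(|x|/\nu)^p$. This proves (ii). It also shows that the real symmetric matrix $Q$ has $\|Q\|\le1$, and that its columns $v_i$ satisfy $\|v_i\|^2\le(s/\nu)^p$.

For (i), write $Q(D-I)Q=\sum_i(D_{ii}-1)v_iv_i^T$. Each term has mean zero and norm at most $1/(54\ell)$. The sum of the second moments is at most $Q^2/(54\ell)$. Apply Theorem \ref{th:bern} with $u=1/5$.

For (iii), write $F=QUQ$, where $U$ is a unitary function of $H$. Put $E=Q(D-I)Q$ and $E'=Q(D'-I)Q$. We have
$$
D'H+z=(I+(D'-I)F)(H+z),\qquad Q\,(I+(D'-I)F)=(I+E'U)\,Q .
$$
Also $\det(I+(D'-I)F)=\det(I+E'U)\ne0$. Therefore $H(D'H+z)^{-1}=QYQ$, where $Y=U(I+E'U)^{-1}$ and $\|Y\|\le5/4$. So $G=(D'-D)QYQ$ and
$$
G^k=(D'-D)\,QY\,\big[(E'-E)Y\big]^{k-1}Q .
$$
The bracket has norm at most $\frac25\cdot\frac54=\frac12$.
\end{proof}

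The next claim uses two classical iterations: the Cayley transform iteration (see \cite{BGN}) and the heavy ball method \cite{Pol}.

\begin{claim}\label{cl:shift}
Let $X$ be real symmetric, and SPSD if $r=1$. Let $\nu'=\beta\nu$ with $\beta>1$. A solver for $M=X+\iota\nu$ can be implemented with $K=O(\beta^{r/2}\log(2\beta))$ accurate solves in $P=X+\iota\nu'$, plus $O(K)$ products by $X$ and vector operations.
\end{claim}
\begin{proof}
Start from $x_{-1}=x_0=0$ and let $u_k=b-Mx_k$. An accurate solve returns $y_k=P^{-1}(u_k-e_k)$ with $\|e_k\|\le\xi\|u_k\|$. Note that $\|MP^{-1}\|\le1$.

For $r=2$, set $x_{k+1}=x_k+\frac{2\beta}{\beta+1}y_k$. Then
$$
u_{k+1}=-\frac{\beta-1}{\beta+1}(X-\iota\nu')(X+\iota\nu')^{-1}u_k+\frac{2\beta}{\beta+1}MP^{-1}e_k .
$$
The matrix $(X-\iota\nu')(X+\iota\nu')^{-1}$ is unitary. For $\xi\le1/(4\beta)$ we get $\|u_{k+1}\|\le(1-\frac1{2\beta})\|u_k\|$.

For $r=1$, put $\rho=\frac{\sqrt\beta-1}{\sqrt\beta+1}$ and set $x_{k+1}=x_k+\rho^2(x_k-x_{k-1})+(1+\rho)^2y_k$. Then
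$$
u_{k+1}=Yu_k-\rho^2u_{k-1}+e_k',\qquad Y=1+\rho^2-(1+\rho)^2MP^{-1},\qquad\|e_k'\|\le4\xi\|u_k\|.
$$
The symmetric matrix $MP^{-1}$ has spectrum in $[1/\beta,1]$, so $\|Y\|\le2\rho$. Let $C_k=\rho^kU_k(Y/2\rho)$, where $U_k$ is the Chebyshev polynomial of the second kind. Then $\|C_k\|\le(k+1)\rho^k$, and the recurrence gives $u_k=(C_k-\rho^2C_{k-1})b+\sum_{l<k}C_{k-1-l}e_l'$. For $k\le K$ this yields
$$
\|u_k\|\le2(k+1)\rho^k\|b\|+4\xi K^2\max_{l<k}\|u_l\|.
$$
Take $\xi\le K^{-3}/200$. By induction $\|u_k\|\le8K\|b\|$. Hence $\|u_K\|\le(2(K+1)\rho^K+1/6)\|b\|$, which is at most $\|b\|/2$ for a suitable $K=O(\sqrt\beta\log(2\beta))$.
\end{proof}

Several claims below use the identity
\begin{equation}\label{eq:int}
x^a=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{x}{x+\lambda}\,\lambda^{a-1}\,d\lambda,\qquad x\ge0,\quad0<a<1.
\end{equation}
Given a side $\Sigma$, we write the block of $H^r$ on $\Sigma$ as $YY^T$. Here $Y=H^{1/2}$ if $r=1$. If $r=2$, then $Y$ is the off-diagonal block of $H$ whose rows are indexed by $\Sigma$.

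\begin{claim}\label{cl:halve}
Halve a subset $S$ of a side $\Sigma$, and let $d_i$ and $d_i'$ be the values before and after. Then
$$
d_i/4\le d_i'\le d_i\ \ (i\in S),\qquad d_i\le d_i'\le4d_i\ \ (i\in\Sigma\setminus S),\qquad d_i'\le d_i\ \ (i\notin\Sigma).
$$
\end{claim}
\begin{proof}
Let $a=p/r$ and let $y_i^T$ be the $i$-th row of $Y$. For $i\in\Sigma$, identity (\ref{eq:int}) gives
$$
d_i=((YY^T)^a)_{ii}=\frac{\sin\pi a}\pi\int_0^\infty y_i^T(Y^TY+\lambda)^{-1}y_i\ \lambda^{a-1}\,d\lambda .
$$
Halving replaces $Y$ by a matrix $Y'$ in which the rows in $S$ are divided by two. We have
$$
\tfrac14(Y^TY+\lambda)\preceq Y'^TY'+\lambda\preceq Y^TY+\lambda .
$$
Inverting proves the first two statements. On the other side, if there is one, the block of $|H|^p$ is $(Y^TY)^a$. The third statement follows because $x^a$ is operator monotone.
\end{proof}

\begin{claim}\label{cl:rank}
Let $W$ be diagonal with entries in $[0,1]$, at most $k$ of which differ from $1$, and let $H'=WHW$. Then $\tr|H'|^p\le\tr|H|^p$ and $0\le\psi_t(H)-\psi_t(H')\le2k$.
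\end{claim}
\begin{proof}
We have $\|W\|\le1$, and $H-H'$ has rank at most $2k$. So $\sigma_{i+2k}(H)\le\sigma_i(H')\le\sigma_i(H)$. It remains to note that $\phi_t$ is increasing on $[0,\infty)$, with values in $[0,1]$.
\end{proof}

The following quadrature is standard (see \cite{BP}); we include a proof.

\begin{claim}\label{cl:quad}
Let $0<u<r$, $0<\xi\le1/e$, $h=1/\log(1/\xi)$ and $0<t_-<t_+$. Take as nodes the numbers $t=e^{kh/r}$, $k\in\mathbb Z$, that lie in $[t_-,t_+]$, with weights $w_t=\frac{\sin(\pi u/r)}\pi\,h\,t^u\le t^u$. Then for all real $x$,
$$
\Big|\sum_tw_t\phi_t(x)-|x|^u\Big|\le\xi|x|^u+2t_-^u+2|x|^rt_+^{u-r}.
$$
\end{claim}
\begin{proof}
We may assume $x\ne0$. Put $a=u/r$, $c=\sin(\pi a)/\pi$ and $f(v)=e^{av}/(1+e^v)$. The sum over all $k\in\mathbb Z$ equals $|x|^u\,ch\sum_kf(kh-r\log|x|)$. The function $f$ is a Schwartz function, and
$$
\int f(v)e^{-\sqrt{-1}\,yv}\,dv=\frac{\pi}{\sin\big(\pi(a-\sqrt{-1}\,y)\big)}.
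$$
This equals $1/c$ at $y=0$ and has modulus at most $\pi/\sinh(\pi|y|)$ elsewhere. By Poisson summation, the full sum has relative error at most $2\sum_{j\ge1}1/\sinh(2\pi^2j/h)\le e^{-1/h}=\xi$.

Now use $c\le\min\{a,1-a\}$. The terms with $t<t_-$ add up to at most $ch\,t_-^u/(1-e^{-ah})\le2t_-^u$. The terms with $t>t_+$ add up to at most $ch\,|x|^rt_+^{u-r}/(1-e^{-(1-a)h})\le2|x|^rt_+^{u-r}$.
\end{proof}

\begin{claim}\label{cl:sketch}
Let $H_1$ be a $k$-sketch of $H$ and let $\psi=\psi_t(H)$. Then
$$
\E\tr|H_1|^p\le\tr|H|^p,\qquad\E|\psi_t(H_1)-\psi|\le\frac{6\psi}{\sqrt k}+\frac{20\psi^2}k .
$$
\end{claim}
\begin{proof}
First sketch a single side, and call the result $H'$. Put $X=Y^TY$, $X'=Y^T\Pi^T\Pi Y$ and $\lambda=t^r$. Then $\tr|H|^p=r\,\tr X^{p/r}$ and $\psi=r\,\tr X(X+\lambda)^{-1}$, and the same formulas hold for $H'$ and $X'$. Since $\E X'=X$ and $X\mapsto\tr X^{p/r}$ is concave, we have $\E\tr|H'|^p\le\tr|H|^p$. Applying this to each side in turn proves the first statement.

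Denote
$$
U=Y(X+\lambda)^{-1/2},\qquad R=\lambda(X+\lambda)^{-1}=I-U^TU,\qquad E=U^T(\Pi^T\Pi-I)U .
$$
Then $\|U\|_F^2=\psi/r$ and $X'+\lambda=(X+\lambda)^{1/2}(I+E)(X+\lambda)^{1/2}$. Therefore
\begin{equation}\label{eq:sk}
\frac{\psi_t(H')-\psi}r=\tr R\big(I-(I+E)^{-1}\big)=\tr RE-\tr RE^2(I+E)^{-1}.
\end{equation}
We have $0\prec R\preceq R+U^T\Pi^T\Pi U=I+E$, and $E^2(I+E)^{-1}$ is SPSD. So the last trace in (\ref{eq:sk}) lies between $0$ and $\|E\|_F^2$.

For fixed vectors $v,w$, expanding over the random signs gives
$$
\E\big(v^T(\Pi^T\Pi-I)w\big)^2=\frac1k\sum_{i\ne j}\big(v_i^2w_j^2+v_iw_iv_jw_j\big)\le\frac2k\|v\|^2\|w\|^2 .
$$
Applied to pairs of columns of $U$, this gives $\E\|E\|_F^2\le2\|U\|_F^4/k$. Applied to the columns of $UR^{1/2}$, together with Minkowski's inequality, it gives $(\E(\tr RE)^2)^{1/2}\le\sqrt{2/k}\,\|U\|_F^2$. Hence
\begin{equation}\label{eq:one}
\E|\psi_t(H')-\psi|\le\sqrt{2/k}\,\psi+2\psi^2/k .
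\end{equation}
This settles $r=1$. By (\ref{eq:sk}) we also have $0\le\psi_t(H')\le\psi+r|\tr RE|$, so $\E\psi_t(H')^2\le9\psi^2$. For $r=2$, apply (\ref{eq:one}) to the second side conditionally on $H'$. That step adds at most $3\sqrt{2/k}\,\psi+18\psi^2/k$ in expectation, and $4\sqrt2<6$.
\end{proof}

\end{document}
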